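\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tF}{\tilde F}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}

\title{On the Limits of Derivative Information with\\ Persistent Random Bias for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small a gradient can be reached on a smooth nonconvex function over $\R^d$ when the bias of the derivative oracles is random, is drawn once, and is at most $B$ in root mean square at each fixed point. If the bias is at most $B$ everywhere, gradient norm $O(B)$ is known to be attainable. We show that the pointwise guarantee is exponentially weaker. Fix the initial gap and the Lipschitz constants of the first $p$ derivatives, and let the oracles be the derivatives of an equally smooth random surrogate. For every $p\ge1$, small $B$, and $d\ge B^{-2}\log^6(1/B)$, no algorithm can guarantee a gradient norm below order $(\log\frac1B)^{-p/(p+1)}/\sqrt{\log\log\frac1B}$, even with unlimited queries. For $p=1,2,3$ and $d$ polynomial in $1/B$, we give algorithms that match the exponents $1/2$, $2/3$ and $3/4$, up to powers of $\log\log\frac1B$. The dimension threshold $B^{-2}$ is sharp up to logarithms, because gradient norm $O((dB^2)^{1/4})$ is always attainable.
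\end{abstract}

\section{Introduction}

Let $F:\R^d\to\R$ have $p$ Lipschitz derivatives and satisfy $F(0)-\inf F\le\Delta$. Our goal is a point $x$ with
\[
\|\nabla F(x)\|\le\epsilon .
\]
If only the $p$th derivative is assumed Lipschitz, the optimal accuracy after $N$ exact $p$th-order queries is of order $N^{-p/(p+1)}$ \cite{birgin,carmon}. Unbiased noise slows convergence, but every accuracy remains reachable \cite{ghadimi,arjevani1,arjevani2}.

Bias creates a floor that further queries cannot remove. Shyam and Bullins \cite{shyam} study oracles that return
\begin{equation}\label{eq:oracle}
\nabla^qF(x)+\xi_q(x,z)+b_q(x),\qquad q=1,\dots,p,
\end{equation}
and ask what such information can achieve and when higher orders help. The two errors in \eqref{eq:oracle} are controlled in different ways. The noise $\xi_q$ is redrawn at each query and is bounded in mean square at each point. The bias $b_q$ persists across queries and is bounded at all points simultaneously. Under the condition $\sup_x\|b_1(x)\|\le B$, stochastic gradient descent already reaches gradient norm $O(B)$ in every dimension \cite{ajalloeian}.

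A persistent error often comes from a random object that is drawn once, such as a training set, a frozen Monte Carlo seed, or a sketch. The dimension-free guarantee available for such an object typically has the form
\begin{equation}\label{eq:pointwise}
\sup_x\ \E\|b_q(x)\|^2\le B^2 .
\end{equation}
For example, the gradient of an empirical risk on $n$ samples with gradient variance $\sigma^2$ satisfies \eqref{eq:pointwise} with $B=\sigma/\sqrt n$. The iterates of an algorithm depend on the bias, so \eqref{eq:pointwise} cannot be applied at those iterates. One might expect a more careful algorithm to avoid this difficulty at the price of a power of $B$.

We show that no such algorithm exists in high dimension. Under \eqref{eq:pointwise}, the floor is an inverse power of $\log(1/B)$. Reaching accuracy $\epsilon$ therefore requires a bias that is exponentially small in a power of $1/\epsilon$. This holds at every order of smoothness and derivative information.

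\subsection{Our Main Contributions}

In this summary, $p$, $\Delta$ and the Lipschitz constants are fixed and $B$ is small. The biased oracles are the derivatives of a random surrogate from the same class as $F$, and \eqref{eq:pointwise} holds for all $q\le p$.

\paragraph{A Logarithmic Floor at Every Order.} For $d\ge B^{-2}\log^6(1/B)$, Theorem~\ref{thm:lower} shows that every algorithm has worst-case gradient norm
\[
\Omega\left(\frac{(\log(1/B))^{-p/(p+1)}}{\sqrt{\log\log(1/B)}}\right).
\]
The algorithm may inspect the whole surrogate, and the bias may be required to have mean zero. In terms of the rate $N^{-p/(p+1)}$ above, unlimited access to the biased oracles is worth roughly $\log(1/B)$ exact queries at most.

\paragraph{Matching Algorithms for $p\le3$.} Gradient descent, stopped after about $\log(1/B)$ steps, attains the exponent $1/2$ in every dimension (Theorem~\ref{thm:gd}). For $p=2,3$ we add random negative curvature steps that depend stably on the Hessian. When $d$ is polynomial in $1/B$, this attains the exponents $2/3$ and $3/4$, up to powers of $\log\log(1/B)$ (Theorem~\ref{thm:curv}). In that range of dimensions, and above the threshold, the floor thus drops strictly from $p=1$ to $p=2$, and again to $p=3$. For $p\ge4$ our bounds leave the exponent between $3/4$ and $p/(p+1)$.

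\paragraph{A Sharp Dimension Threshold.} Perturbed gradient descent reaches gradient norm $O((dB^2)^{1/4})$ (Theorem~\ref{thm:low}). For $d\approx B^{-\kappa}$, the floor is therefore polynomial in $B$ when $0<\kappa<2$ and inverse polylogarithmic when $\kappa>2$.

\subsection{Additional Related Works}

\paragraph{Uniformly Accurate Surrogates.} Jin et al.\ \cite{jin} study finding local minima from a surrogate that is uniformly close to the objective. Mei, Bai and Montanari \cite{mei} prove uniform closeness for empirical risks, with a sample size that grows with the dimension. The lower bounds in \cite{shyam} count queries to uniformly biased oracles. We instead bound the accuracy that is attainable with any number of queries.

\paragraph{Reused Randomness.} Foster et al.\ \cite{foster} study stationary points of convex objectives when sampled functions are revealed in full. Amir et al.\ \cite{amir} prove iteration lower bounds for full-batch methods in convex learning. For nonconvex objectives, \cite{arjevani1,chenreuse} prove lower bounds on oracle calls when a random seed can be used more than once. Adaptive queries are also known to defeat pointwise guarantees in sketching \cite{hardtwoodruff} and in data analysis \cite{hardtullman,steinke}. The statistical idea in our proof comes from that literature and from tracing attacks \cite{dwork}: an accurate estimate must correlate with the error in its input.

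\paragraph{Constructions and Techniques.} Potentials that guide descent along a hidden path appear in \cite{hubacek}. Our square-root amplitudes are modeled on Bourgain's embedding of trees \cite{bourgain}. We also use a shadowing argument for expanding maps \cite{pilyugin} and random projections of manifolds \cite{baraniuk}. The upper bounds build on the stability analysis of gradient steps \cite{hrs}, negative curvature steps under third-order smoothness \cite{guilty}, random thresholds \cite{impagliazzo}, and change of measure along trajectories \cite{raginsky,chenscore}.

\subsection{Paper Organization}

Section~\ref{sec:setup} defines the model. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:upper} gives the algorithms and compares the bounds. Complete proofs are in the appendices.

\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a multilinear map. The Frobenius norm is $\|\cdot\|_{\mathrm F}$. The symbol $\nabla^q$ denotes the $q$th derivative, also for vector-valued maps.

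\section{Setup and Background}\label{sec:setup}

\subsection{Function Class}

As in \cite{arjevani2,shyam}, the class $\mathcal F_p(\Delta,L_{1:p})$ consists of the $C^p$ functions $F:\R^d\to\R$ such that $F(0)-\inf F\le\Delta$ and $\nabla^qF$ is $L_q$-Lipschitz for $1\le q\le p$. All parameters are positive. Every such function has $\|\nabla F(0)\|\le\sqrt{2\Delta L_1}$.

\subsection{Oracles}

\begin{definition}\label{def:oracle}
A \emph{persistent oracle} for $F\in\mathcal F_p(\Delta,L_{1:p})$ with bias $B_{1:p}$ is a random function $\tF\in\mathcal F_p(\Delta,L_{1:p})$, drawn once, whose errors $b_q=\nabla^q\tF-\nabla^qF$ satisfy
\[
\E\|b_q(x)\|^2\le B_q^2\qquad\text{for every fixed }x\in\R^d\text{ and }1\le q\le p .
\]
\end{definition}

An algorithm is any measurable map from $\tF$ and an independent random seed to an output $\hat x$. It knows the parameters and may make unlimited queries. Fresh noise could then be averaged away, so we set $\xi_q=0$ in \eqref{eq:oracle}.

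The \emph{floor} $\cE_p(d)$ is the infimum of all $\epsilon$ for which some algorithm satisfies $\Pr(\|\nabla F(\hat x)\|\le\epsilon)\ge2/3$ for every $F$ in the class and every persistent oracle for $F$. Adding dummy variables shows that $\cE_p(d)$ is nondecreasing in $d$.

By \emph{unit parameters} we mean $\Delta=L_1=\dots=L_p=1$ and $B_1=\dots=B_p=B$. Other fixed values of $\Delta$ and $L_{1:p}$ change only the constants in our results, as one sees by multiplying $F$ and $\tF$ by a constant.

\section{Lower Bounds}\label{sec:lower}

Our main result holds for every order $p$ and keeps the dependence on each parameter.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there are constants $c_p,d_p>0$ such that the following holds for $d\ge d_p$. Put
\[
\Lambda_0=\frac{B_1\sqrt d}{\log^3d},\qquad
\Lambda_q=\min\left\{L_q,\frac{B_{q+1}\sqrt d}{\log^3d}\right\}\quad(1\le q<p),\qquad
\Lambda_p=L_p .
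\]
For every algorithm there are $F\in\mathcal F_p(\Delta,L_{1:p})$ and a persistent oracle $\tF$ with bias $B_{1:p}$ and $\E\tF=F$ such that, with probability at least $0.9$,
\[
\|\nabla F(\hat x)\|\ \ge\ \frac{c_p}{\sqrt{\log\log d}}\ \min_{0\le q\le p}\ \Lambda_q^{\frac1{q+1}}\left(\frac{\Delta}{\log d}\right)^{\frac q{q+1}} .
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
With unit parameters, $B$ small enough in terms of $p$, and $d\ge B^{-2}\log^6(1/B)$,
\[
\cE_p(d)\ge c_p'\,\frac{(\log(1/B))^{-p/(p+1)}}{\sqrt{\log\log(1/B)}} .
\]
\end{corollary}

\begin{proof}
In dimension $\lceil B^{-2}\log^6(1/B)\rceil$, every $\Lambda_q$ is at least $1/27$. Apply Theorem~\ref{thm:lower} there and use monotonicity in $d$.
\end{proof}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lower}]
The full proof is in Appendix~\ref{app:lower}. We begin with a search problem. Hide a Gaussian vector $\nu\in\R^D$ of norm about one, and a random map $\Theta$ built from independent coefficients on the lattice $\mathbb Z^D$. With $2^K\approx\sqrt D$, the task is to name a point $a$ with $\|a\|\le1$ and $\ip a\nu\ge0.1$, together with the value $\Theta(2^Ka)$.

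The surrogate shows $\nu+\beta\xi$ in place of $\nu$, where $\xi$ is an independent copy of $\nu$ and $\beta\approx\sqrt{\log D/D}$. It also redraws the coefficients of $\Theta$ in the region where $\ip a\xi\ge\beta/32$. A fixed point is very unlikely to lie in this region. However, a point computed from the surrogate has $\ip a\xi\approx\beta\ip a\nu$. Every valid point that the algorithm can find therefore lies where its information about $\Theta$ is false. Redrawing does not change the law of the coefficients, so it does not reveal the region.

The main work is to turn this task into a smooth function with a small gap. The map $\Theta(2^K\cdot)$ varies too quickly to be used directly. We pass $a$ through $K$ blocks of variables, each of which stores it at twice the previous resolution. Squared penalties link consecutive blocks, and further penalties enforce the constraint on $a$ at every resolution.

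Such a chain can have unwanted stationary points at which a link is broken. We remove them with a clock variable $t$. Block $s$ is switched on at time $s$ and then has amplitude $\sqrt{t-s}$, so its penalty has weight $t-s$ while its curvature stays bounded. A small linear reward pushes the clock forward. If the total violation is large, moving the clock back lowers the objective. If it is tiny, moving the clock forward does. In between, a shadowing argument gives a descent direction in the blocks. Hence every nearly stationary point solves the search problem. The gap is $O(K)$, the slope is $\Omega(1/\sqrt{\log K})$, and rescaling finishes the proof.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Each analysis compares the algorithm with its \emph{ideal run}, in which $F$ replaces $\tF$. The ideal iterates are independent of $\tF$, so Definition~\ref{def:oracle} applies to them.

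\subsection{Stopped and Perturbed Gradient Descent}

\begin{algorithm}[H]
\caption{Gradient Descent with Horizon $T$ and Perturbation Size $s\ge0$}\label{alg:gd}
\begin{algorithmic}[1]
\State $x_0\gets0$
\For{$k=0,\dots,T-1$}
\State Draw $g_k\sim N(0,I/d)$ and set $x_{k+1}\gets x_k-(\nabla\tF(x_k)+sg_k)/L_1$
\EndFor
\State \Return $x_k$ for a uniformly random $k\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gd}
Suppose $B_1\le\frac12\sqrt{\Delta L_1}$. For all $p$ and $d$, Algorithm~\ref{alg:gd} with $s=0$ and $T=\lceil\frac14\log_2(\Delta L_1/B_1^2)\rceil$ shows that
\[
\cE_p(d)\le C\sqrt{\frac{\Delta L_1}{\log(\Delta L_1/B_1^2)}},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:low}
For all $p$ and $d$, Algorithm~\ref{alg:gd} with $s=3(\Delta L_1dB_1^2)^{1/4}$ and $T=\lceil2\Delta L_1/s^2\rceil$ shows that
\[
\cE_p(d)\le12\,(\Delta L_1dB_1^2)^{1/4}.
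\]
\end{theorem}

\begin{proof}[Proof Sketch]
A gradient step at most doubles the distance between the two runs, so they stay close for about $\log(1/B_1)$ steps. With perturbations, the laws of the two runs stay close in total variation for about $s^2/(dB_1^2)$ steps. See Appendix~\ref{app:gd}.
\end{proof}

\subsection{Stable Negative Curvature Steps}

Gradient steps separate nearby points only where there is negative curvature. Algorithm~\ref{alg:curv} uses that curvature to make progress. An eigenvector is not a stable function of the Hessian, so we move along a Gaussian vector whose covariance is proportional to $e^{-\tau H}$.

\begin{algorithm}[H]
\caption{Gradient Descent with Stable Curvature Steps (Unit Parameters)}\label{alg:curv}
\begin{algorithmic}[1]
\Require Order $p\in\{2,3\}$ and precision $\epsilon\in(0,1]$
\State $\lambda\gets\epsilon^{(p-1)/p}$,\quad $r\gets(\lambda/4)^{1/(p-1)}$,\quad $\tau\gets2\log(d)/\lambda$
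\State $J\gets\lceil160/(\lambda r^2)\rceil$,\quad $T\gets J+\lceil40/\epsilon^2\rceil$,\quad $x_0\gets0$
\For{$k=0,\dots,T-1$}
\State Draw $\lambda_k$ uniformly from $[\lambda,2\lambda]$ and $g_k\sim N(0,I)$, and set $H\gets\nabla^2\tF(x_k)$
\If{$H\succeq-\lambda_kI$}
\State $x_{k+1}\gets x_k-\nabla\tF(x_k)$
\Else
\State $x_{k+1}\gets x_k+rS(H)g_k$, where $S(H)=e^{-\tau H/2}/\|e^{-\tau H/2}\|_{\mathrm F}$
\EndIf
\EndFor
\State \Return $x_k$ for a uniformly random $k\in\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:curv}
Let $p\in\{2,3\}$ and $d\ge2$. There are absolute constants $c,C>0$ such that, with unit parameters and $B\le c$,
\[
\cE_p(d)\le C\left(\frac{\log\log(d/B)}{\log(1/B)}\right)^{\frac p{p+1}} .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
A gradient step multiplies the distance between the runs by at most $1+3\lambda$. A curvature step multiplies it by at most $1+\tau$ in expectation, and there are usually at most $J$ of these. Both $\lambda T$ and $J$ are $O(\epsilon^{-(p+1)/p})$. The random thresholds make the two runs choose the same type of step. See Appendix~\ref{app:curv}.
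\end{proof}

Algorithm~\ref{alg:curv} queries only gradients and Hessians, so the gain at $p=3$ comes from smoothness. The bound for $p=3$ also applies to all larger $p$. The table compares our results for unit parameters and $d=\lfloor B^{-\kappa}\rfloor$, with $\kappa$ fixed and $B\to0$. The last two rows omit powers of $\log\log(1/B)$.

\begin{center}
\begin{tabular}{llcc}
\toprule
Dimension & Order & Lower Bound & Upper Bound\\
\midrule
$0<\kappa<2$ & $p\ge1$ & $B^{(2-\kappa)/2+o(1)}$ & $O(B^{(2-\kappa)/4})$\\
$\kappa>2$ & $p=1,2,3$ & $(\log\frac1B)^{-p/(p+1)}$ & $(\log\frac1B)^{-p/(p+1)}$\\
$\kappa>2$ & $p\ge4$ & $(\log\frac1B)^{-p/(p+1)}$ & $(\log\frac1B)^{-3/4}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

The known $O(B)$ guarantees for biased oracles depend on the bias being small everywhere. If it is only small in mean square at each point, the floor becomes inverse polylogarithmic once the dimension exceeds roughly $B^{-2}$, at every fixed order of smoothness. We determined its exponent for $p\le3$ in polynomial dimension.

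We have not determined the exponent for $p\ge4$, the exact power of $B$ below the threshold, or the $\log\log$ factors. Our lower bound is a worst case over all oracles in Definition~\ref{def:oracle}. It shows that pointwise moment bounds and smoothness alone cannot give a better guarantee. It does not rule out better guarantees that use more structure, such as access to the individual terms of an empirical risk.

\begin{thebibliography}{99}\small

\bibitem{ajalloeian} A.~Ajalloeian and S.~U.~Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem{amir} I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni. Never go full batch (in stochastic convex optimization). \emph{NeurIPS}, 2021.

\bibitem{arjevani2} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. \emph{COLT}, 2020.

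\bibitem{arjevani1} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

\bibitem{baraniuk} R.~G.~Baraniuk and M.~B.~Wakin. Random projections of smooth manifolds. \emph{Foundations of Computational Mathematics}, 2009.

\bibitem{birgin} E.~G.~Birgin, J.~L.~Gardenghi, J.~M.~Mart\'inez, S.~A.~Santos, and Ph.~L.~Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Mathematical Programming}, 2017.

\bibitem{bourgain} J.~Bourgain. The metrical interpretation of superreflexivity in Banach spaces. \emph{Israel Journal of Mathematics}, 1986.

\bibitem{guilty} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.

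\bibitem{carmon} Y.~Carmon, J.~C.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.

\bibitem{chenreuse} Q.~Chen, W.~Wu, H.~Zhang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

\bibitem{chenscore} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R.~Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.

\bibitem{dwork} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem{foster} D.~J.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.

\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 2013.

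\bibitem{hrs} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.

\bibitem{hardtullman} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.

\bibitem{hardtwoodruff} M.~Hardt and D.~P.~Woodruff. How robust are linear sketches to adaptive inputs? \emph{STOC}, 2013.

\bibitem{hubacek} P.~Hub\'a\v{c}ek and E.~Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. \emph{SODA}, 2017.

\bibitem{impagliazzo} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.

\bibitem{jin} C.~Jin, L.~T.~Liu, R.~Ge, and M.~I.~Jordan. On the local minima of the empirical risk. \emph{NeurIPS}, 2018.

\bibitem{liaw} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Geometric Aspects of Functional Analysis}, 2017.

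\bibitem{mei} S.~Mei, Y.~Bai, and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 2018.

\bibitem{pilyugin} S.~Yu.~Pilyugin. \emph{Shadowing in Dynamical Systems}. Springer, 1999.

\bibitem{raginsky} M.~Raginsky, A.~Rakhlin, and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis. \emph{COLT}, 2017.

\bibitem{shyam} A.~Shyam and B.~Bullins. On the limits of biased derivative information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

\bibitem{steinke} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.

\end{thebibliography}

\appendix

\section{Theorem~\ref{thm:lower} Proof}\label{app:lower}

\subsection{Preliminaries}

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $p$. ``Bounded'' means bounded by such a constant. Let $D$ be a sufficiently large integer, and put
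\[
K=\lceil\log_2(200\sqrt D)\rceil,\qquad \ell=\log K,\qquad R=2^{K+2},\qquad \mathbb B=\{b\in\R^D:\|b\|\le R\}.
\]
We first embed the large ball $\mathbb B$ in a bounded set, keeping all derivatives bounded.

\begin{lemma}\label{lem:features}
There is a smooth map $\Phi:\R^D\to\ell_2(\mathbb Z^D)$ such that:
\begin{enumerate}
\item[(a)] $\|\Phi(b)\|=1$, and $\Phi_k(b)=0$ whenever $\|b-k\|_\infty\ge2$;
\item[(b)] $\|\nabla^q\Phi(b)\|\le C$ for $q\le p+3$;
\item[(c)] $\|\Phi(b)-\Phi(b')\|\ge c_1\min\{1,\|b-b'\|\}$ for an absolute constant $c_1>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi^0(z)=\exp(-1/(4-z^2))$ for $|z|<2$, and $\psi^0(z)=0$ otherwise. Let $\psi(z)\in\ell_2(\mathbb Z)$ be the unit vector proportional to $(\psi^0(z-k))_k$. Define $\Phi(b)=\psi(b_1)\otimes\dots\otimes\psi(b_D)$. This gives (a).

Since $(\log\psi^0)''<0$, the ratio $\psi_{k+1}/\psi_k$ has positive derivative on $(k-1,k+2)$. So $\psi$ is injective and $\psi'$ never vanishes. Integer shifts of $z$ only shift the coordinates of $\psi$, and $\ip{\psi(z)}{\psi(z')}=0$ for $|z-z'|\ge4$. By compactness, $0\le\ip{\psi(z)}{\psi(z')}\le e^{-c(z-z')^2}$. Taking products gives (c).

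For (b), let $f(z,z')=\log\ip{\psi(z)}{\psi(z')}$, defined near the diagonal. On the diagonal, $f$ and its first derivatives vanish, and each higher derivative is bounded. For a unit vector $e$,
\[
\|\nabla^q\Phi(b)[e,\dots,e]\|^2=\partial_s^q\partial_{s'}^q\exp\Big(\sum_if(b_i+se_i,b_i+s'e_i)\Big)\Big|_{s=s'=0}.
\]
At the origin, the exponent and its first derivatives vanish. Its derivatives of order $2\le j\le2q$ are at most $C\sum_i|e_i|^j\le C$ in absolute value. The chain rule and polarization give (b).
\end{proof}

On $\mathbb B$, the map $\Phi$ is supported on $Z=\{k\in\mathbb Z^D:\|k\|\le5\cdot2^K\}$. Let $m=\lceil C_*D\log D\rceil$ for a sufficiently large constant $C_*$. A \emph{Gaussian matrix} means an $m\times|Z|$ matrix with independent $N(0,1/m)$ entries. Call a smooth map $\phi:\mathbb B\to\R^m$ \emph{regular} if
\[
\|\nabla^q\phi\|\le C_0\quad(0\le q\le p+2),\qquad \|\phi(b)-\phi(b')\|\ge c_0\min\{1,\|b-b'\|\}.
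\]

\begin{lemma}\label{lem:regular}
For suitable constants $c_0,C_0$, if $\Pi$ is a Gaussian matrix, then $\Pi\Phi$ is regular with probability at least $1-2e^{-D}$.
\end{lemma}

\begin{proof}
We use the matrix deviation inequality \cite{liaw}. For a set $\mathcal S$ and a standard Gaussian vector $g$, it states that with probability at least $1-2e^{-u^2}$,
\[
\sup_{z\in\mathcal S}\big|\|\Pi z\|-\|z\|\big|\le\frac C{\sqrt m}\Big(\E\sup_{z\in\mathcal S}|\ip gz|+u\sup_{z\in\mathcal S}\|z\|\Big).
\]
Let $\mathcal S$ consist of the vectors $\Phi(b)-\Phi(b')$ and $\nabla^q\Phi(b)[e_1,\dots,e_q]$, where $b,b'\in\mathbb B$, $0\le q\le p+2$ and $\|e_i\|\le1$. By Lemma~\ref{lem:features}, $\mathcal S$ is bounded and has a $\delta$-net of size $(CR/\delta)^{CD}$ for each $\delta\le1$. Dudley's entropy integral bounds the expectation by $C\sqrt{D\log D}$. With $u=\sqrt D$, the deviation is below any prescribed constant once $C_*$ is large.

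This gives the derivative bounds, and $\|\Pi\nabla\Phi(b)e\|\ge c_1/2$ for unit $e$. Taylor's theorem then gives the lower bound on distances when $\|b-b'\|\le c_2:=\min\{1,c_1/(2C_0)\}$. For larger distances, Lemma~\ref{lem:features}(c) and the deviation bound give $\|\Pi\Phi(b)-\Pi\Phi(b')\|\ge c_1c_2/2$.
\end{proof}

Fix one regular map $\phi$ for the rest of the proof. It may be known to the algorithm.

\begin{lemma}\label{lem:decode}
For a small constant $\rho>0$, let $\mathcal U$ be the union of the open balls of radius $\rho$ around the points $\phi(b)$ with $\|b\|<R-1$. For $y\in\mathcal U$, the function $\|y-\phi(\cdot)\|$ has a unique minimizer $\pi(y)$ on $\mathbb B$. The map $\pi$ has bounded derivatives of orders $1,\dots,p+1$. If $y$ lies in the ball around $\phi(b)$, then $\|\pi(y)-b\|\le C\|y-\phi(b)\|$.
\end{lemma}

\begin{proof}
Any minimizer $b'$ has $\|\phi(b')-\phi(b)\|\le2\|y-\phi(b)\|$. So $\|b'-b\|\le2\|y-\phi(b)\|/c_0$ when $\rho$ is small. On the ball of radius $3\rho/c_0$ around $b$, the Hessian of $\frac12\|y-\phi(\cdot)\|^2$ is at least $(c_0^2-C\rho)I\succeq c_0^2I/2$. Hence the minimizer is the unique solution in this ball of
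\[
\nabla\phi(b')^\top(\phi(b')-y)=0 .
\]
The derivative of the left side in $b'$ has a bounded inverse. All its derivatives up to order $p+1$ are bounded. The implicit function theorem and repeated differentiation give the bounds on $\pi$.
\end{proof}

\subsection{The Hard Function}

Fix the following scalar functions. Each is smooth, except that $h$ is only $C^{p+1}$.
\begin{itemize}
\item $\omega$ is nonincreasing, with $\omega=1$ on $(-\infty,1]$ and $\omega=0$ on $[2,\infty)$. Put $\alpha(u)=1-\omega(1+u)$.
\item $w$ is nondecreasing, with $w(u)=1/2$ for $u\le0$ and $w(u)=\sqrt u$ for $u\ge1$. Put $A=w^2\alpha$.
\item $h$ is nondecreasing, equals $\max\{z,0\}^{p+2}$ for $z\le7$, and is constant for $z\ge8$.
\item $h_0$ is convex, vanishes exactly on $(-\infty,0]$, and equals $z-1$ for $z\ge2$.
\item $U$ is convex, with $U(t)=-t$ for $t\le K+2$ and $U'(t)=1$ for $t\ge K+3$. Its derivatives of orders $1,\dots,p+1$ are bounded.
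\item $\sat(t)=\int_0^t\omega(z/(K+3))\,dz$. Thus $\sat(t)=t$ for $t\le K+3$, and $\sat\le2(K+3)$.
\end{itemize}

Call a pair $(\nu,\Theta)$ \emph{admissible} if $\nu\in\R^D$ has $0.9\le\|\nu\|\le1.1$ and $\Theta:\mathbb B\to\R^m$ is regular. Put $v(a)=\|a\|^2-\ip a\nu+\frac18$. Since $\|\nabla v(a)\|^2=\|2a-\nu\|^2=4v(a)+\|\nu\|^2-\frac12$, we have
\begin{equation}\label{eq:v}
v(a)\ge0\ \Rightarrow\ \|\nabla v(a)\|\ge0.55,\qquad
v(a)\le0.01\ \Rightarrow\ \|a\|\le1\text{ and }\ip a\nu\ge0.1 .
\end{equation}

Each level has an encoder $\phi_s$, a decoder $\pi_s$ and a cutoff $\chi_s$. Let $\phi_0$ and $\pi_0$ be the identity on $\R^D$, and let $\chi_0(y)=\omega(\|y\|^2/4)$. For $1\le s\le K$, put
\[
\phi_s(a)=\phi(2^sa),\qquad \pi_s=2^{-s}\pi,\qquad
\chi_s(y)=\omega\Big(\frac{8\|y-\phi(\pi(y))\|^2}{\rho^2}\Big)\,\omega\Big(\frac{\|\pi_s(y)\|^2}4\Big).
\]
These $\chi_s$ have compact support in $\mathcal U$, and we extend them by zero. Put $\phi_{K+1}(a)=\Theta(2^Ka)$. For $0\le s\le K$, define
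\[
G_{s+1}(y)=\chi_s(y)\,\phi_{s+1}(\pi_s(y)),\qquad V_s(y)=\chi_s(y)\,h\big(2^sv(\pi_s(y))\big).
\]
By Lemma~\ref{lem:decode}, the derivatives of $2^s\pi_s$ of orders $1,\dots,p+1$ are bounded. The same then holds for $2^sv\circ\pi_s$ on the support of $\chi_s$, where $\|\pi_s\|\le3$. So $G_{s+1}$ and $V_s$ have bounded support and bounded derivatives of orders $0,\dots,p+1$. Moreover, $\|G_s\|\le C_0$ and
\begin{equation}\label{eq:orbit}
G_s(\phi_{s-1}(a))=\phi_s(a)\qquad\text{for }\|a\|<2 .
\end{equation}

Let $\zeta(y)=\omega(\|y\|^2/C_1^2)$. Choose $C_1$ so that $\zeta(y)=1$ for $\|y\|\le C_0+2$ and $C_0\|\nabla\zeta\|\le1/2$. Let $\Psi(y)=h_0(\|y\|^2-3)$.

The variables are a scalar $\theta$ and blocks $x=(x_0,\dots,x_{K+1})\in\R^D\times(\R^m)^{K+1}$. For $t\in\R$, write
\[
w_s=w(t-s),\qquad\alpha_s=\alpha(t-s),\qquad y_s=x_s/w_s,\qquad r_s=y_s-\alpha_s\zeta(y_s)G_s(y_{s-1})\quad(s\ge1).
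\]
For a small constant $\gamma\in(0,1)$, to be chosen in Lemma~\ref{lem:stationary}, define
\begin{align*}
H(t,x)&=w_0^2\Psi(y_0)+\sum_{s=1}^{K+1}w_s^2\big(\|r_s\|^2+\alpha_sV_{s-1}(y_{s-1})\big),\\
F_{\nu,\Theta}(\theta,x)&=\gamma U(\theta/\sqrt\ell)+H\big(\sat(\theta/\sqrt\ell),x\big).
\end{align*}
At a point $(\theta,x)$ we always take $t=\sat(\theta/\sqrt\ell)$. The vectors $y_s$ depend on the point but not on $(\nu,\Theta)$.

\begin{lemma}\label{lem:smooth}
For an admissible pair, $F_{\nu,\Theta}(0)=0$ and $F_{\nu,\Theta}\ge-(K+3)$. The derivatives of $F_{\nu,\Theta}$ of orders $2,\dots,p+1$ are bounded.

Now fix a point and two admissible pairs. Suppose that for each $s$, their maps $G_{s+1}$ and $V_s$ differ at $y_s$ by at most $\varepsilon_s$ in every derivative of order $0,\dots,p$. Then the two functions differ at that point by at most $C\sqrt K\sum_s\varepsilon_s$ in every derivative of order $1,\dots,p$.
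\end{lemma}

\begin{proof}
The bounds on values follow from $H\ge0$ and $H(0,0)=0$. Write $H=\|x\|^2+\sum_sw_s^2f_s$, where $f_0=\Psi(y_0)-\|y_0\|^2$ and, for $s\ge1$,
\[
f_s=-2\alpha_s\zeta(y_s)\ip{y_s}{G_s(y_{s-1})}+\alpha_s^2\zeta(y_s)^2\|G_s(y_{s-1})\|^2+\alpha_sV_{s-1}(y_{s-1}).
\]
As a function of $(\alpha_s,y_{s-1},y_s)$, each $f_s$ has bounded derivatives of orders $0,\dots,p+1$. A derivative in either vector argument vanishes unless that argument is bounded. Also $w_s\le w_{s-1}\le Cw_s$, $|w^{(i)}|\le Cw^{1-2i}$ and $|\alpha^{(i)}|\le Cw^{-2i}$. Each derivative in $t$ therefore contributes a factor $w_s^{-2}$, and each derivative in $x$ contributes a factor $w_s^{-1}$:
\begin{equation}\label{eq:term}
\|\partial_t^i\nabla_x^j(w_s^2f_s)\|\le Cw_s^{2-2i-j}\qquad(i+j\le p+1).
\end{equation}

For $s\ge1$, the term $f_s$ vanishes when $t\le s$, and $\sum_{s<t}w_s^{-2}\le C\ell$. Each block occurs in at most two terms. So the sum over $s$ is controlled by the maximum of the bounds \eqref{eq:term} when $j\ge2$, by their Euclidean norm when $j=1$, and by their sum when $j=0$. This gives
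\[
\|\partial_t^i\nabla_x^jH\|\le C\ell^{i/2}\quad(2\le i+j\le p+1),\qquad|\partial_tH|\le CK .
\]
Each derivative in $\theta$ contributes a factor $\ell^{-1/2}$. In a derivative of $F_{\nu,\Theta}$ of order at least two, $\partial_tH$ appears only with a factor $\sat^{(i)}=O(1/K)$, where $i\ge2$. This proves the derivative bounds.

For the last claim, apply the same calculation to the difference of the two functions. The term $f_0$ cancels, and for $s\ge1$ the right side of \eqref{eq:term} gains a factor $\varepsilon_{s-1}$. Since $t\le2(K+3)$, we have $w_s^{2-2i-j}\le C\sqrt K$ whenever $i+j\ge1$. Summing over $s$ finishes the proof.
\end{proof}

\subsection{Stationary Points}

\begin{lemma}\label{lem:stationary}
There are constants $\gamma,\eta>0$ with the following property. If $(\nu,\Theta)$ is admissible and $\|\nabla F_{\nu,\Theta}(\theta,x)\|\le\eta/\sqrt\ell$, then $y_K\in\mathcal U$, and $a=\pi_K(y_K)$ satisfies
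\begin{equation}\label{eq:solve}
\|a\|\le1,\qquad\ip a\nu\ge0.1,\qquad\|y_{K+1}-\Theta(2^Ka)\|\le1/2 .
\end{equation}
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $\gamma$ or $\eta$. We choose $\gamma$ small, and then $\eta$ much smaller than $\gamma^2$. With $t'=\theta/\sqrt\ell$, the hypothesis gives
\begin{equation}\label{eq:hyp}
\|\nabla_xH\|\le\eta/\sqrt\ell,\qquad|\gamma U'(t')+\sat'(t')\,\partial_tH|\le\eta .
\end{equation}
In particular,
\begin{equation}\label{eq:push}
t<K+2\quad\Longrightarrow\quad\partial_tH\ge\gamma-\eta .
\end{equation}

\emph{Step 1: $t\ge1$.} If $t<1$, then $H=w_0^2\Psi(y_0)+\sum_{s\ge1}\|x_s\|^2$, so $\|\nabla\Psi(y_0)\|\le2\eta$. This forces $\|y_0\|^2\le5$. By convexity, $\Psi(y_0)\le\|y_0\|\|\nabla\Psi(y_0)\|\le C\eta$. Hence $\partial_tH=O(\eta)$, contradicting \eqref{eq:push}.

\medskip
\emph{Step 2: the total violation is small.} Let $n=\min\{\lfloor t\rfloor,K+2\}$. Blocks $s<n$ have $w_s^2=t-s$ and $\alpha_s=1$. Blocks $s>n$ contribute only $\|x_s\|^2$. If $n\le K+1$, the Jacobian of $r_n$ in $y_n$ is within $1/2$ of the identity. The bound on $\nabla_{x_n}H$ then gives $\|r_n\|\le2\eta$. So the term $w_n^2\|r_n\|^2$ contributes only $O(\eta)$ to any first derivative. Put
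\[
P=\Psi(y_0)+\sum_{s=1}^{n-1}\big(\|r_s\|^2+V_{s-1}(y_{s-1})\big),\qquad N=A'(t-n)V_{n-1}(y_{n-1})\ge0,
\]
with $N=0$ if $n=K+2$. Differentiating $H$ in $t$ while holding the vectors $y_s$ fixed gives
\[
\partial_tH+\sum_sw'(t-s)\ip{\nabla_{x_s}H}{y_s}=P+N+O(\eta).
\]
We have $\|y_s\|\le\|r_s\|+C_0$ for $s\ge1$, and $\|y_0\|^2\le\Psi(y_0)+C$. Also $w'$ is bounded and $\sum_sw'(t-s)^2\le C\ell$. By Cauchy--Schwarz and \eqref{eq:hyp},
\begin{equation}\label{eq:clock}
\partial_tH=P+N+O\big(\eta(1+\sqrt P)\big).
\end{equation}
Thus $\partial_tH\ge-C\eta$. If $t'\ge K+3$, then $U'(t')=1$, and this contradicts \eqref{eq:hyp}. So $t'<K+3$ and $\sat'(t')=1$. Now \eqref{eq:hyp} and \eqref{eq:clock} give
\begin{equation}\label{eq:P}
P\le2\gamma .
\end{equation}
In particular $\|y_0\|<2$, so $\chi_0=1$ near $y_0$ and $v(y_0)<7$.

\medskip
\emph{Step 3: $t\ge2$.} Suppose $n=1$. The bound on $\nabla_{x_0}H$ gives
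\[
w_0^2\nabla\Psi(y_0)+A(t-1)h'(v(y_0))\nabla v(y_0)=O(\eta).
\]
The vector $\nabla\Psi(y_0)$ is a nonnegative multiple of $y_0$, and it vanishes unless $\|y_0\|^2>3$. So the two summands have nonnegative inner product, and each is $O(\eta)$. As in Step 1, $P=\Psi(y_0)\le C\eta$. By \eqref{eq:v}, and since $h\le3h'$ on $(-\infty,7]$, we also get $A(t-1)h(v(y_0))\le C\eta$. The function $A$ is nonnegative with bounded second derivative, so $A'\le C\sqrt A$. Hence $N\le C\sqrt\eta$, and \eqref{eq:clock} contradicts \eqref{eq:push}.

\medskip
\emph{Step 4: decoding the blocks.} Let $j=\min\{n-1,K\}\ge1$. We claim that for $0\le s\le j$, the point $a_s=\pi_s(y_s)$ is defined, $\chi_s=1$ near $y_s$, and
\begin{equation}\label{eq:z}
z_s:=2^sv(a_s)\le C\gamma^{1/(p+2)},\qquad\|a_s\|\le1 .
\end{equation}
We also claim that for $1\le s\le j$, we have $\zeta=1$ near $y_s$ and
\begin{equation}\label{eq:links}
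\|y_s-\phi_s(a_s)\|\le\|r_s\|,\qquad2^s\|a_s-a_{s-1}\|\le C\|r_s\| .
\end{equation}
For $s=0$, use $h(z_0)=V_0(y_0)\le2\gamma$ and \eqref{eq:v}. Suppose the claim holds for $s-1$. Then $\|y_s\|\le C_0+1$, so $\zeta=1$ near $y_s$ and $r_s=y_s-\phi_s(a_{s-1})$. Since $\|r_s\|\le\sqrt{2\gamma}$, Lemma~\ref{lem:decode} gives \eqref{eq:links}, and hence $\chi_s=1$ near $y_s$. If $s\le n-2$, then $h(z_s)\le2\gamma$ by \eqref{eq:P}. Otherwise $s=n-1$ is the last index, and we use $z_s\le2z_{s-1}+C\|r_s\|$. In both cases \eqref{eq:z} follows, with the help of \eqref{eq:v}.

\medskip
\emph{Step 5: $t\ge K+2$.} Suppose not. Then $j=n-1$ and $1\le w_j^2<2$. Near the given point, $\Psi=0$. Apart from $w_n^2\|r_n\|^2$, the terms of $H$ that involve $x_0,\dots,x_j$ sum to $Q+W$, where
\[
Q=\sum_{s=1}^jw_s^2\|y_s-G_s(y_{s-1})\|^2,\qquad W=\sum_{s=0}^jA(t-s-1)\,h(z_s).
\]
Therefore $\|\nabla_x(Q+W)\|\le C\eta$. We will test this bound in two directions.

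Set $r_0=0$ and $e_s=\sum_{i=s}^j2^{s-i}\|r_i\|$. For $s\le i\le j$ we have $w_s^2\le(1+i-s)w_i^2$. Together with \eqref{eq:P} and Young's convolution inequality, this gives
\begin{equation}\label{eq:e}
\max_se_s\le C\sqrt\gamma,\qquad\sum_{s=0}^jw_s^2e_s^2\le CQ,\qquad\sum_{s=0}^jw_s^22^{s-j}\le C .
\end{equation}
Let $\delta_s=\phi_s(a_j)-y_s$. By \eqref{eq:links}, for $0\le s\le j$ we have $\|\delta_s\|\le Ce_s$ and $z_s\le2^{s-j+1}z_{j-1}+Ce_s$. Put $M=h'(z_{j-1})$. Since $h'(z)=(p+2)\max\{z,0\}^{p+1}$ in the relevant range,
\begin{equation}\label{eq:hprime}
h(z_s)\le h'(z_s)\le C(2^{s-j}M+e_s^2).
\end{equation}

The first direction is $\dot y_s=\delta_s$, which moves each block toward the exact encoding of $a_j$. Its norm in the variables $x$ is at most $C\sqrt Q$. By \eqref{eq:orbit} and Taylor's theorem,
\[
\dot r_s=\delta_s-\nabla G_s(y_{s-1})\delta_{s-1}=-r_s+O(e_{s-1}^2).
\]
Using \eqref{eq:e}, \eqref{eq:hprime} and $A(t-s-1)\le w_s^2$, we obtain
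\[
\dot Q\le-2Q+C\sqrt\gamma\,Q,\qquad
|\dot W|\le C\sum_sw_s^2(2^{s-j}M+e_s^2)e_s\le CM\sqrt Q+C\sqrt\gamma\,Q .
\]
Since $|\dot Q+\dot W|\le C\eta\sqrt Q$, for small $\gamma$ it follows that
\begin{equation}\label{eq:Q}
\sqrt Q\le C(\eta+M).
\end{equation}

The second direction bounds $M$. Assume $M>0$. Then $v(a_{j-1})>0$, so \eqref{eq:v} and \eqref{eq:links} give $\|\nabla v(a_j)\|\ge1/2$. Take
\[
\dot y_s=2^{-j}\nabla\phi_s(a_j)\nabla v(a_j).
\]
Then $\|\dot y_s\|\le C2^{s-j}$, so this direction has bounded norm in the variables $x$. Differentiating \eqref{eq:orbit} shows that $\|\dot r_s\|\le C2^{s-j}e_{s-1}$, and therefore $|\dot Q|\le C\sqrt{\gamma Q}$. Differentiating $\pi_s(\phi_s(a))=a$ shows that
\[
\dot z_s=2^{s-j}\big(\|\nabla v(a_j)\|^2+O(e_s)\big)\ge2^{s-j}/5 .
\]
Every term of $\dot W$ is thus nonnegative, and the term $s=j-1$ is at least $M/10$. Hence $M\le C\eta+C\sqrt{\gamma Q}$. This also holds if $M=0$.

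Combining this with \eqref{eq:Q} gives $M+\sqrt Q\le C\eta$ for small $\gamma$. By \eqref{eq:e} and \eqref{eq:hprime}, $P+N\le C(M+Q)\le C\eta$. Again \eqref{eq:clock} contradicts \eqref{eq:push}.

\medskip
We conclude that $n=K+2$ and $j=K$. The first two claims in \eqref{eq:solve} follow from \eqref{eq:z} and \eqref{eq:v}. By \eqref{eq:P}, $\|r_{K+1}\|\le\sqrt{2\gamma}\le1/2$. As in Step 4, $r_{K+1}=y_{K+1}-\phi_{K+1}(a_K)$, which gives the third claim.
\end{proof}

\subsection{The Biased Oracle}

Draw $\nu,\xi\sim N(0,I/D)$ and a Gaussian matrix $\Pi$, all independent. Let $\beta=C_2\sqrt{\log D/D}$ and
\[
\tilde\nu=\nu+\beta\xi,\qquad\mathcal A=\{k\in Z:\ip{2^{-K}k}{\xi}\ge\beta/32\}.
\]
Choose the constant $C_2$ so that $\Pr(k\in\mathcal A)\le D^{-p-2}$ for every $k\in Z$. Form $\tilde\Pi$ by replacing the columns of $\Pi$ indexed by $\mathcal A$ with independent copies. Put $\Theta=\Pi\Phi$ and $\tilde\Theta=\tilde\Pi\Phi$. Given $(\nu,\xi)$, the matrix $\tilde\Pi$ is a Gaussian matrix. It is therefore independent of $(\nu,\xi)$.

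Fix a $(1/D)$-net of $\mathbb B$ of size $e^{O(D\log D)}$. Let $\mathcal G$ be the event that $(\nu,\Theta)$ and $(\tilde\nu,\tilde\Theta)$ are both admissible, and that
\begin{equation}\label{eq:net}
\|(\tilde\Pi-\Pi)z\|\le2\|z_{\mathcal A}\|
\end{equation}
whenever $z$ is a coordinate partial derivative of $\Phi$, of order $0,\dots,p$, at a net point. Here $z_{\mathcal A}$ is the restriction of $z$ to $\mathcal A$. Given $\xi$, the vector $(\tilde\Pi-\Pi)z$ has law $N(0,2\|z_{\mathcal A}\|^2I/m)$. So each instance of \eqref{eq:net} fails with probability at most $e^{-m/8}$. For large $C_*$, a union bound and Lemma~\ref{lem:regular} give $\Pr(\mathcal G)\to1$ as $D\to\infty$.

Let $F=F_{\nu,\Theta}$ if this pair is admissible, and $F=0$ otherwise. Let $\tF=F_{\tilde\nu,\tilde\Theta}$ on $\mathcal G$, and $\tF=F$ otherwise. Each value of $(\nu,\Pi)$ defines an instance, whose oracle is the conditional law of $\tF$.

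\begin{lemma}\label{lem:bias}
For every $(\nu,\Pi)$, every fixed point $(\theta,x)$, and $1\le q\le p$,
\[
\E\big[\|\nabla^q\tF(\theta,x)-\nabla^qF(\theta,x)\|^2\ \big|\ \nu,\Pi\big]^{1/2}\le\frac{C\log^2D}{\sqrt D}.
\]
\end{lemma}

\begin{proof}
The difference vanishes off $\mathcal G$. By Lemma~\ref{lem:smooth}, it suffices to find bounds $\varepsilon_s$, valid on $\mathcal G$, with root mean square at most $C\beta$. The total is then $CK^{3/2}\beta$, as claimed. We may assume that $y_s$ lies in the support of $\chi_s$.

Replacing $\nu$ by $\tilde\nu$ changes the argument of $h$ in $V_s$ by $-\beta2^s\ip{\pi_s(y)}\xi$. At the fixed point $y_s$, this has standard deviation at most $3\beta2^K/\sqrt D\le C\beta$. Its derivatives of orders $1,\dots,p$ are at most $C\beta\|\xi\|$. Since $h$ has bounded derivatives up to order $p+1$, the chain rule gives the required bound for $V_s$.

Among the maps $G_s$, only $G_{K+1}=\chi_K\cdot(\Theta\circ\pi)$ changes. Let $b=\pi(y_K)$, and let $b'$ be a nearest net point. On $\mathcal G$, for $0\le q\le p$, regularity and \eqref{eq:net} give
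\[
\|\nabla^q\tilde\Theta(b)-\nabla^q\Theta(b)\|\le\frac{2C_0}D+2\Big(\sum_{i_1,\dots,i_q}\big\|\big(\partial_{i_1}\cdots\partial_{i_q}\Phi(b')\big)_{\mathcal A}\big\|^2\Big)^{1/2}.
\]
The sum depends only on $\xi$, and its expectation is at most $CD^q\cdot D^{-p-2}$. So the right side has root mean square $O(1/D)$, which is at most $C\beta$.
\end{proof}

\begin{lemma}\label{lem:fail}
Uniformly over algorithms, the probability that the output has $\|\nabla F\|\le\eta/\sqrt\ell$ tends to zero as $D\to\infty$. The probability includes the draw of $(\nu,\Pi)$.
\end{lemma}

\begin{proof}
On $\mathcal G$, the output is a function of $\tilde\nu$, $\tilde\Pi$ and the seed. By Lemma~\ref{lem:stationary}, it suffices to consider any pair $(a,y)$ with $\|a\|\le1$ that is computed from these variables. We must show that the event
\[
\|\nu\|\le1.1,\qquad\ip a\nu\ge0.1,\qquad\|y-\Theta(2^Ka)\|\le1/2
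\]
has vanishing probability.

Let $\mu_k=\Phi_k(2^Ka)^2$. This is a probability distribution on $Z$, supported where $\|2^{-K}k-a\|\le2\sqrt D/2^K\le0.01$. The Gaussian vector $\xi-\beta\nu$ is uncorrelated with $\tilde\nu$. It is therefore independent of $\tilde\nu$, $\tilde\Pi$ and the seed, and so of $a$. Let
\[
\mathcal N=\{k:\ip{2^{-K}k}{\xi-\beta\nu}\le-\beta/32\}.
\]
Then $\E\mu(\mathcal N)\le e^{-c\beta^2D}$. Hence $\mu(\mathcal N)\le1/2$ with probability tending to one.

If $\|\nu\|\le1.1$ and $\ip a\nu\ge0.1$, then every $k$ in the support of $\mu$ has $\ip{2^{-K}k}\nu\ge1/16$. Such a $k$ belongs to $\mathcal A\cup\mathcal N$. It therefore remains to consider the case $\mu(\mathcal A)\ge1/2$.

Condition on $\nu$, $\xi$, $\tilde\Pi$ and the seed. This fixes $a$, $y$ and $\mathcal A$, while the columns of $\Pi$ in $\mathcal A$ remain independent Gaussian vectors. So $\Theta(2^Ka)$ is Gaussian with covariance $\mu(\mathcal A)I/m$. A ball of given radius has the largest Gaussian measure when it is centered at the mean. If $\mu(\mathcal A)\ge1/2$, the conditional probability that $\|y-\Theta(2^Ka)\|\le1/2$ is thus at most $\Pr(\|g\|^2\le m/2)\le e^{-cm}$, where $g\sim N(0,I_m)$.
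\end{proof}

\subsection{Centering and Scaling}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The construction has dimension $1+D+(K+1)m=O(D\log^2D)$. Take $D=\lfloor cd/\log^2d\rfloor$ and add dummy variables. By Lemma~\ref{lem:fail} and averaging, for every algorithm there is a value of $(\nu,\Pi)$ for which $\|\nabla F(\hat x)\|>\eta/\sqrt\ell$ with probability at least $0.9$.

For this value, replace $F$ by $\bar F=\E[\tF\mid\nu,\Pi]$. Averaging preserves the bounds on values and derivatives in Lemma~\ref{lem:smooth}. By Lemma~\ref{lem:bias}, $\|\nabla^q\bar F-\nabla^qF\|\le C\log^2D/\sqrt D$ everywhere for $1\le q\le p$. So the bound on the bias at most doubles. For large $d$, the gradient changes by less than $\eta/(2\sqrt\ell)$.

We now have an instance with mean-zero bias, gap at most $C\log d$, Lipschitz constants at most $C$, and bias at most $C\log^3d/\sqrt d$. On it, the output has gradient norm at least $c/\sqrt{\log\log d}$ with probability at least $0.9$.

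Finally, let
\[
\Gamma=c'\min_{0\le q\le p}\Lambda_q^{\frac1{q+1}}\Big(\frac\Delta{\log d}\Big)^{\frac q{q+1}},\qquad\varrho=\frac{\Delta}{C\Gamma\log d},
\]
and rescale both functions by $f\mapsto\Gamma\varrho f(\cdot/\varrho)$. An algorithm for the rescaled problem gives one for the original problem, so the preceding argument applies. The gap becomes at most $\Delta$. Derivatives of order $q+1$ are multiplied by
\[
\Gamma\varrho^{-q}=\Gamma^{q+1}(C\log d/\Delta)^q\le\Lambda_q/C\qquad(0\le q\le p),
\]
if $c'$ is small. All Lipschitz and bias conditions follow. Gradients are multiplied by $\Gamma$, which proves the theorem.
\end{proof}

\section{Theorems~\ref{thm:gd} and~\ref{thm:low} Proofs}\label{app:gd}

Let $x_k^*$ be the ideal run of Algorithm~\ref{alg:gd}. Smoothness gives
\[
\E F(x_{k+1}^*)\le\E F(x_k^*)-\frac{\E\|\nabla F(x_k^*)\|^2}{2L_1}+\frac{s^2}{2L_1}.
\]
Summing over $k$, we obtain
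\begin{equation}\label{eq:ideal}
\frac1T\sum_{k<T}\E\|\nabla F(x_k^*)\|^2\le\frac{2\Delta L_1}T+s^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $e_k=\|x_k-x_k^*\|$. Since $\nabla\tF$ is $L_1$-Lipschitz, $e_{k+1}\le2e_k+\|b_1(x_k^*)\|/L_1$. The ideal run is deterministic, so $L_1\E e_k\le2^kB_1$. By \eqref{eq:ideal},
\[
\E\|\nabla F(\hat x)\|\le\sqrt{\frac{2\Delta L_1}T}+2^{T-1}B_1\le\sqrt{\Delta L_1}\left(\sqrt{\frac2T}+\Big(\frac{B_1^2}{\Delta L_1}\Big)^{1/4}\right).
\]
Both terms in parentheses are $O(1/\sqrt{\log(\Delta L_1/B_1^2)})$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
If $s^2\ge2\Delta L_1$, the algorithm returns the origin, where the gradient norm is at most $s$. Otherwise $T\le4\Delta L_1/s^2$. By \eqref{eq:ideal}, the ideal output has gradient norm above $4s$ with probability at most $1/8$.

Let $\mathsf P$ be the law of the ideal run, and let $\mathsf Q_{\tF}$ be the law of the actual run given $\tF$. Their transitions are Gaussian with the same covariance. The chain rule for relative entropy gives
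\[
\E_{\tF}\,\mathrm{KL}(\mathsf P\,\|\,\mathsf Q_{\tF})=\frac d{2s^2}\sum_{k<T}\E\|b_1(x_k^*)\|^2\le\frac{TdB_1^2}{2s^2}\le\frac2{81}.
\]
The first inequality holds because $\mathsf P$ does not depend on $\tF$. By Pinsker's and Jensen's inequalities, the expected total variation distance is at most $1/9$. So the actual output has gradient norm above $4s$ with probability at most $1/8+1/9<1/3$.
\end{proof}

\section{Theorem~\ref{thm:curv} Proof}\label{app:curv}

\begin{lemma}\label{lem:gibbs}
For symmetric $d\times d$ matrices $H$ and $H'$,
\[
\tr(S(H)^2H)\le\lambda_{\min}(H)+\frac{\log d}\tau,\qquad\|S(H)-S(H')\|_{\mathrm F}\le\frac\tau2\|H-H'\| .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $S(H)^2$ form a probability vector. Its entropy equals $\tau\tr(S(H)^2H)+\log\tr e^{-\tau H}$ and is at most $\log d$. Since $\log\tr e^{-\tau H}\ge-\tau\lambda_{\min}(H)$, the first bound follows.

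Let $X=e^{-\tau H/2}$. Its derivative in a direction $E$ is $-\frac\tau2\int_0^1X^uEX^{1-u}\,du$. H\"older's inequality for Schatten norms, with exponents $2/u$, $\infty$ and $2/(1-u)$, gives $\|X^uEX^{1-u}\|_{\mathrm F}\le\|E\|\|X\|_{\mathrm F}$. The derivative of $X\mapsto X/\|X\|_{\mathrm F}$ has norm at most $1/\|X\|_{\mathrm F}$. Integrating from $H$ to $H'$ gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Run Algorithm~\ref{alg:curv} and its ideal version $x_k^*$ with the same random draws. Let $N_k$ be the number of curvature steps among the first $k$ steps of the ideal run.

\medskip
\emph{The ideal run.} A gradient step decreases $F$ by at least $\|\nabla F(x_k^*)\|^2/2$. In a curvature step, the direction $u=S(H)g_k$ is a centered Gaussian vector with $\E\|u\|^2=1$ and $\E\|u\|^4\le3$. By Lemma~\ref{lem:gibbs}, $\E\,u^\top Hu\le-\lambda/2$. The odd Taylor terms have mean zero. For $p\in\{2,3\}$, the expected change in $F$ is therefore at most
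\[
-\frac{\lambda r^2}4+\frac{3r^{p+1}}{(p+1)!}\le-\frac{\lambda r^2}8 .
\]
The total expected decrease is at most $\Delta=1$. Hence $\E N_T\le J/20$, and $\Pr(N_T>J)\le1/20$. The output index is a curvature step with probability at most $\E N_T/T\le1/20$. It is a gradient step with gradient norm above $\epsilon$ with probability at most $2/(T\epsilon^2)\le1/20$.

\medskip
\emph{Comparing the runs.} Let $e_k=\|x_k-x_k^*\|$. Let $\mathcal C_k$ be the event that $N_k\le J$ and that, for every $i<k$, we have $e_i\le\lambda$ and the runs take the same type of step at time $i$. The Hessians used at time $k$ differ by at most $e_k+\|b_2(x_k^*)\|$.

The event $\mathcal C_{k+1}$ does not depend on $g_k$. On this event, suppose first that step $k$ is a gradient step. Then the eigenvalues of $\nabla^2\tF$ lie in $[-3\lambda,1]$ along the segment from $x_k$ to $x_k^*$, so
\[
e_{k+1}\le(1+3\lambda)e_k+\|b_1(x_k^*)\| .
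\]
If it is a curvature step, Lemma~\ref{lem:gibbs} and $r\le1$ give
\[
\E_{g_k}e_{k+1}\le(1+\tau)\big(e_k+\|b_2(x_k^*)\|\big).
\]
Put $Y_k=\mathbf 1_{\mathcal C_k}(1+\tau)^{-N_k}e_k$. Since $x_k^*$ is independent of $\tF$, the two cases give $\E Y_{k+1}\le(1+3\lambda)\E Y_k+2B$. Thus, for $k\le T$,
\[
\E[\mathbf 1_{\mathcal C_k}e_k]\le\delta:=2BTe^{3\lambda T}(1+\tau)^J .
\]

The probability that $\mathcal C_k$ holds and $e_k>\lambda$ is at most $\delta/\lambda$. The runs choose different types of step only if $-\lambda_k$ falls between the smallest eigenvalues of their Hessians. The probability that this happens and $\mathcal C_k$ holds is at most $(\delta+B)/\lambda$. Therefore $\Pr(\mathcal C_T^c)\le1/20+3T\delta/\lambda$. Also, $\mathcal C_T$ holds and the outputs differ by more than $\epsilon$ with probability at most $\delta/\epsilon$. Since $\lambda\ge\epsilon$,
\begin{equation}\label{eq:final}
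\Pr(\|\nabla F(\hat x)\|>2\epsilon)\le\frac3{20}+\frac{4T\delta}\epsilon .
\end{equation}

\emph{Choosing the precision.} Both $J$ and $\lambda T$ are $O(\epsilon^{-(p+1)/p})$. Hence
\[
\log\frac{T\delta}{\epsilon B}\le C\epsilon^{-(p+1)/p}\log\Big(2+\frac{\log d}\epsilon\Big).
\]
Take $\epsilon=\big(C'\log\log(d/B)/\log(1/B)\big)^{p/(p+1)}$ for a large absolute constant $C'$. If $\epsilon>1$, the origin already has gradient norm at most $2\epsilon$. Otherwise $1/\log(1/B)\le\epsilon\le1$, and the last display is at most $\frac12\log(1/B)$. The right side of \eqref{eq:final} is then at most $3/20+4\sqrt B$, which is below $1/3$ for small $B$.
\end{proof}

\end{document}
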